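# Feedback assignment of Hermitian Markov parameters for column reduced matrix polynomials: a threshold at half actuation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hankel stability test of Ni, Hu and Zhan requires Hermitian Markov parameters, a property they propose to enforce by feedback. We study systems of $p$ equations with $r<p$ inputs and positive column degrees. We determine when a feedback that preserves these degrees, and may involve the highest derivatives, gives a Hurwitz stable closed loop with Hermitian Markov parameters. For every such system, this is equivalent to a linear matrix inequality in rectangular block Hankel matrices. For generic complex systems there is a sharp threshold. If $r<p/2$, Hermitian Markov parameters cannot be attained. If $r=p/2$, solvability is decided by one Pick matrix. If $r>p/2$, the problem is solvable, and every stable, conjugation invariant spectrum of simple eigenvalues can be assigned, provided it has at least as many real points as there are odd column degrees. This proviso is necessary even under full actuation.

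## 1. Introduction

Consider a high-order system

$$F\Big(\frac{d}{dt}\Big)y(t)=Bu(t),\tag{1.1}$$

where $F(\lambda)$ is a $p\times p$ column reduced matrix polynomial with column degrees $n_1,\dots,n_p\ge1$, and $B\in\mathbb C^{p\times r}$ has rank $r$. A *feedback* is a law $u=K(d/dt)y$ in which the $k$-th column of $K(\lambda)$ has degree at most $n_k$. It is a *state feedback* if each such degree is less than $n_k$. The closed loop is described by $F(\lambda)-BK(\lambda)$.

Gantmacher's stability criterion via Markov parameters [5, Chapter XV] was carried over to monic matrix polynomials by Zhan and Dyachenko [16]; see also the Hurwitz-type polynomials of Choque-Rivero [2]. Ni, Hu and Zhan [9] extended it to column reduced matrix polynomials, using a column-wise splitting and two matrices with rectangular Hankel blocks. Their criterion assumes that the Markov parameters are Hermitian, and they suggest securing this by feedback. Their designs [9, Remark 4.12 and Example 4.15] have a nonsingular $B$, so that every equation can be altered. The sequel [17] keeps the Hermitian assumption and illustrates the design on a third-order system.

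This paper asks how many inputs such a design needs. We call a feedback *admissible* if the closed loop is column reduced with column degrees $n_1,\dots,n_p$, is Hurwitz stable, and has Hermitian Markov parameters. Stabilization alone generically needs one input. The Hermitian requirement adds nonlinear equations on the gains, and the answer changes.

We first show that the existence of an admissible feedback, or of an admissible state feedback, is equivalent to a linear matrix inequality (Theorem 4.1). Under a rank condition this reduces to one Lyapunov equation (Theorem 4.5). For fixed $B$ with $1\le r<p$ and generic complex $F(\lambda)$, we then obtain the following.

- If $r>p/2$, admissible feedbacks exist. They assign exactly the same spectra of simple eigenvalues as they do under full actuation (Theorem 4.6).
- If $r=p/2$, an admissible feedback exists if and only if an explicit Pick matrix is positive definite. Both outcomes occur on open sets, unless all $n_k=1$ (Theorem 4.8).
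- If $r<p/2$, no polynomial gain of any degree gives a column reduced closed loop with Hermitian Markov parameters, stable or not (Theorem 4.9).

For generic real systems the first statement holds with real gains, and the third holds for $r<\lfloor p/2\rfloor$. We do not determine the generic real behaviour at $r=\lfloor p/2\rfloor$, although Theorem 4.1 decides each individual system.

Several ingredients are classical. Taking the closed-loop Gramian as the unknown is the idea of covariance control [7], and the signed Hankel form of this Gramian is known for scalar polynomials [15]. The links between reciprocity, losslessness and time reversal go back to [1, 14]; see also [13]. Feedback to port-Hamiltonian or passive form is treated in [3, 10, 11], and the reduction to zero dynamics in Theorem 4.5 is in the spirit of [11]. These feedback results do not impose the present symmetry. Pole assignment in [6] concerns plants that are already symmetric, while [12] symmetrizes a plant by constant changes of inputs and outputs. To our knowledge, the threshold and the pole assignment theorem are new.

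Section 2 fixes the notation. Section 3 parametrizes the stable polynomials with Hermitian Markov parameters by a convex cone. Subsection 4.1 derives the solvability criteria, and Subsection 4.2 proves the threshold and ends with an example.

## 2. Preliminaries

Put $N:=n_1+\dots+n_p$ and $\Lambda(\lambda):=\operatorname{diag}(\lambda^{n_1},\dots,\lambda^{n_p})$. Let $p_e$ and $p_o$ be the numbers of even and odd $n_k$. The symbol $e_k$ denotes a unit row vector. We write $A\succ0$ if $A$ is Hermitian positive definite, and count an empty matrix as such.

Let $\mathcal P^m$ be the space of $m\times p$ matrix polynomials whose $k$-th column has degree at most $n_k$. Each $X\in\mathcal P^m$ has an expansion

$$X(\lambda)=\sum_{j\ge0}X_j\,\lambda^{-j}\Lambda(\lambda),$$

where the $k$-th column of $X_j$ is zero for $j>n_k$. Define

$$X^\tau(\lambda):=X(-\lambda)\Lambda(-1),\qquad X^\pm:=\tfrac12(X\pm X^\tau).$$

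Then $(X^\tau)_j=(-1)^jX_j$. The space

$$\Pi:=\{f\in\mathcal P^1: f_0=0\}$$

has dimension $N$, and $\tau$ acts on it as an involution with trace $-p_o$.

A polynomial $F\in\mathcal P^p$ is column reduced with column degrees $n_k$ exactly when $F_0$ is nonsingular. Its *characteristic polynomial* $\chi_F:=\det F/\det F_0$ is then monic of degree $N$. It is Hurwitz stable if all zeros of $\chi_F$ have negative real part.

The parts $F^+$ and $F^-$ are the polynomials $D$ and $S$ in the column-wise splitting of [9]. The Markov parameters $\mathbf s_k$ of $F$ are therefore given by

$$R(\lambda):=F^-(\lambda)F^+(\lambda)^{-1}=\sum_{k\ge0}(-1)^k\mathbf s_k\lambda^{-2k-1}.$$

In particular $\mathbf s_0=F_1F_0^{-1}$. We say that $F$ has Hermitian Markov parameters if every $\mathbf s_k$ is Hermitian. By [9, Proposition 4.5], this agrees with the finite condition used there. It is unaffected by the unitary preprocessing in [9].

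Let $\mathcal H$ be the set of Hurwitz stable $F\in\mathcal P^p$ with nonsingular $F_0$ and Hermitian Markov parameters.

**Lemma 2.1.** *For a column reduced $F$ with column degrees $n_k\ge0$, the following are equivalent:*

1. *$F$ has Hermitian Markov parameters;*
2. *$R$ is skew-Hermitian on $\mathrm i\mathbb R$, away from its poles;*
3. *$(F^\tau)^*F^\tau=F^*F$ on $\mathrm i\mathbb R$.*

*Proof.* The first equivalence follows from the expansion of $R$. The second follows from the identity $F^*F-(F^\tau)^*F^\tau=2(F^+)^*(R+R^*)F^+$. ∎

A property holds for *generic* complex (or real) $F$ if it holds outside the zero set of a nonzero polynomial in the real and imaginary parts of the coefficients of $F$.

## 3. Hankel forms and dual parameters

A *Hankel form* is a Hermitian pairing $\langle f,g\rangle$, linear in $f$, which is defined for $f,g\in\mathcal P^1$ with at least one of them in $\Pi$, and satisfies

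$$\langle f^\tau,g^\tau\rangle=\langle f,g\rangle,\tag{3.1}$$

$$\langle\lambda f,g\rangle=-\langle f,\lambda g\rangle\qquad(f,g\in\Pi).\tag{3.2}$$

It is *positive* if it is positive definite on $\Pi$. For matrices $X,Y$, the symbol $\langle X,Y\rangle$ denotes the matrix of pairings of their rows.

Let $\mathbb T$ be the real vector space of sequences $\mathscr T=(\mathbf t_m)_{m\ge0}$ of Hermitian $p\times p$ matrices with $(\mathbf t_m)_{kl}=0$ whenever $2m+2>n_k+n_l$. Following [9], put

$$\widetilde{\mathcal I}_i:=\{k:n_k>2i\},\qquad \mathcal I_i:=\{k:n_k>2i+1\},$$

$$\mathbf H_0^{\mathscr T}:=\Big((\mathbf t_{i+j})_{\widetilde{\mathcal I}_i}^{\widetilde{\mathcal I}_j}\Big)_{i,j\ge0},\qquad \mathbf H_1^{\mathscr T}:=\Big((\mathbf t_{i+j+1})_{\mathcal I_i}^{\mathcal I_j}\Big)_{i,j\ge0}.$$

Here lower index sets select rows and upper index sets select columns.

**Lemma 3.1.** *The formula*

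$$\langle f,g\rangle=\sum_{\substack{i\equiv j\ (\mathrm{mod}\ 2)\\ i+j\ge2}}(-1)^{(i-j)/2}f_i\,\mathbf t_{(i+j)/2-1}\,g_j^*\tag{3.3}$$

*gives a bijection between $\mathbb T$ and the Hankel forms. The form is positive if and only if $\mathbf H_0^{\mathscr T}\succ0$ and $\mathbf H_1^{\mathscr T}\succ0$.*

*Moreover, a Hermitian form on $\Pi$ extends uniquely to a Hankel form if it satisfies (3.1), and satisfies (3.2) whenever $f_1=g_1=0$.*

*Proof.* Fix $k,l$ and put $c_{ij}:=\langle\lambda^{n_k-i}e_k,\lambda^{n_l-j}e_l\rangle$. Condition (3.1) says that $c_{ij}=0$ for odd $i+j$. Condition (3.2) says that $c_{i-1,j}=-c_{i,j-1}$. Thus $(-1)^{(i-j)/2}c_{ij}$ is constant on each antidiagonal $i+j=2m+2$, and this constant is $(\mathbf t_m)_{kl}$.

The same argument applies to the range $i,j\ge1$, which meets every antidiagonal with $2\le i+j\le n_k+n_l$. This proves the last assertion.

Finally, separate the odd indices from the even ones. A signed permutation then turns the Gram matrix of the monomial basis of $\Pi$ into $\mathbf H_0^{\mathscr T}\oplus\mathbf H_1^{\mathscr T}$. ∎

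For $X\in\mathcal P^m$ and a Hermitian $p\times p$ matrix $W$, consider the equations of Yule–Walker type

$$\langle X,g\rangle=X_0Wg_1^*\qquad(g\in\Pi).\tag{3.4}$$

By (3.1), they are equivalent to

$$\langle X^+,g\rangle=0,\qquad\langle X^-,g\rangle=X_0Wg_1^*\qquad(g\in\Pi).\tag{3.5}$$

**Theorem 3.2.** *Let $F\in\mathcal P^p$ with $F_0$ nonsingular, and let $W:=(F_0^*F_0)^{-1}$. Then $F\in\mathcal H$ if and only if some positive Hankel form satisfies (3.4) with $X=F$. For fixed $F_0$, this correspondence is a homeomorphism onto the convex cone*

$$\{\mathscr T\in\mathbb T:\ \mathbf H_0^{\mathscr T}\succ0,\ \mathbf H_1^{\mathscr T}\succ0\}.$$

*Proof.* Let the rows of $\Psi\in\mathcal P^N$ be the monomial basis of $\Pi$, and put $U:=\Psi_1F_0^{-1}$. Define constant matrices $A$ and $A_+$ by

$$\lambda\Psi=A\Psi+UF=A_+\Psi+UF^+.$$

The pair $(A,U)$ is the controller form of $F$. It is controllable, and $\det(zI-A)=\chi_F(z)$ [8, Section 6.4].

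*The "if" implication.* Put $P:=\langle\Psi,\Psi\rangle\succ0$ and $J:=\langle\lambda\Psi,\Psi\rangle$. By (3.2), $J^*=-J$. Since $F_0W\Psi_1^*=U^*$, equations (3.5) give

$$AP=J-UU^*,\qquad A_+P=J,\qquad F^-=U^*P^{-1}\Psi.\tag{3.6}$$

Hence

$$AP+PA^*=-2UU^*.\tag{3.7}$$

If $wA=\mu w$ with $w\ne0$, then $wU\ne0$ by controllability, and (3.7) gives $\operatorname{Re}\mu<0$. So $F$ is Hurwitz stable. Furthermore,

$$R(\lambda)=U^*P^{-1}(\lambda I-A_+)^{-1}U=U^*(\lambda P-J)^{-1}U$$

is skew-Hermitian on $\mathrm i\mathbb R$. By Lemma 2.1, $F\in\mathcal H$.

*The "only if" implication.* Put $\Omega(\omega):=(F(\mathrm i\omega)^*F(\mathrm i\omega))^{-1}$ and

$$\langle f,g\rangle:=\frac1\pi\lim_{\rho\to\infty}\int_{-\rho}^{\rho}f(\mathrm i\omega)\,\Omega(\omega)\,g(\mathrm i\omega)^*\,d\omega .$$

The integrand is rational, has no real poles and is $O(1/\omega)$, so the limit exists. Positivity and (3.2) are clear. Lemma 2.1 gives $\Lambda(-1)\Omega(\omega)\Lambda(-1)=\Omega(-\omega)$, which yields (3.1).

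For $g\in\Pi$, the function $h:=gF^{-1}$ is strictly proper and has no poles in the closed right half-plane. By Cauchy's theorem, the principal value of $\pi^{-1}\int h(\mathrm i\omega)\,d\omega$ equals $\lim_{\lambda\to\infty}\lambda h(\lambda)=g_1F_0^{-1}$. Therefore $\langle F,g\rangle=(g_1F_0^{-1})^*=F_0Wg_1^*$.

Finally, (3.7) determines $P$ uniquely and continuously from $F$. Conversely, given $F_0$ and a positive form, (3.4) is a linear system for $F-F_0\Lambda$ with the nonsingular matrix $P$. ∎

We call $\mathscr T$ the sequence of *dual parameters* of $F$. Their advantage over the Markov parameters is that each row of $F$ imposes its own linear conditions on them.

For a Hankel form and a matrix $W$, define

$$\Delta_z(f,g):=z\langle f,g\rangle-\langle\lambda f,g\rangle+f_1Wg_1^*\qquad(f,g\in\Pi).$$

**Proposition 3.3.** *Let $F\in\mathcal H$, with the form and the matrix $W$ of Theorem 3.2. For any basis $\Psi$ of $\Pi$,*

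$$\chi_F(z)=\frac{\det\Delta_z(\Psi,\Psi)}{\det\langle\Psi,\Psi\rangle}.\tag{3.8}$$

*Moreover, $\chi_F$ is real and has at least $p_o$ real zeros, counted with multiplicity.*

*Proof.* The quotient is independent of the basis. For the monomial basis, (3.6) gives

$$\Delta_z(\Psi,\Psi)=zP-J+UU^*=(zI-A)P,$$

which proves (3.8).

Write $\Psi^\tau=\Sigma\Psi$, where $\Sigma$ is a diagonal sign matrix. It commutes with $P$ and $UU^*$ and anticommutes with $J$. Thus $\Sigma\Delta_z(\Psi,\Psi)$ is Hermitian for real $z$, and $\chi_F$ is real.

The leading coefficient $\Sigma P$ has signature $\operatorname{tr}\Sigma=-p_o$. Hence the number of negative eigenvalues of this pencil changes by $p_o$ as $z$ runs through $\mathbb R$. At each point it changes by at most the multiplicity of that point as a zero of $\chi_F$. ∎

## 4. Feedback assignment of Hermitian Markov parameters

We return to (1.1), with $1\le r<p$. Put $q:=p-r$, and choose $C\in\mathbb C^{q\times p}$ with $CB=0$ and $CC^*=I_q$. We take $C$ real if $B$ is real. The unactuated part of the system is

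$$G:=CF\in\mathcal P^q .$$

The closed loops are exactly the $\widehat F\in\mathcal P^p$ with $C\widehat F=G$. A feedback is admissible when $\widehat F\in\mathcal H$, and it is a state feedback when $\widehat F_0=F_0$. The map $F\mapsto CF$ is linear and onto, so a generic property of $G$ is a generic property of $F$.

### 4.1. Solvability criteria

**Theorem 4.1.** *An admissible feedback exists if and only if there are $\mathscr T\in\mathbb T$ and $W$ such that*

$$\mathbf H_0^{\mathscr T}\succ0,\qquad\mathbf H_1^{\mathscr T}\succ0,\qquad W\succ0,\tag{4.1}$$

*and, for the form (3.3),*

$$G_0WG_0^*=I_q,\qquad\langle G,g\rangle=G_0Wg_1^*\quad(g\in\Pi).\tag{4.2}$$

*Every solution arises from a closed loop $\widehat F\in\mathcal H$ with dual parameters $\mathscr T$ and $(\widehat F_0^*\widehat F_0)^{-1}=W$. An admissible state feedback exists if and only if there is a solution with $W=(F_0^*F_0)^{-1}$.*

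*Proof.* Let $\widehat F\in\mathcal H$ with $C\widehat F=G$. Apply Theorem 3.2 and multiply (3.4) by $C$. Since $\widehat F_0W\widehat F_0^*=I_p$, we obtain (4.1)–(4.2).

Conversely, take a solution. Both $G_0W^{1/2}$ and $C$ have orthonormal rows, so $G_0W^{1/2}=CO$ for some unitary $O$. Put $\widehat F_0:=OW^{-1/2}$; in the state feedback case put $\widehat F_0:=F_0$. In both cases $C\widehat F_0=G_0$ and $(\widehat F_0^*\widehat F_0)^{-1}=W$.

Theorem 3.2 provides $\widehat F\in\mathcal H$ with this $\widehat F_0$ and dual parameters $\mathscr T$. The rows of $C\widehat F-G$ lie in $\Pi$ and, by (4.2), are orthogonal to $\Pi$. Hence $C\widehat F=G$. ∎

**Remark 4.2.** The equations (4.2) are affine in $(\mathscr T,W)$, so Theorem 4.1 is a convex criterion. For real systems, the real part of a solution is again a solution, and it yields a real feedback.

Controller variables do not help. Suppose that the closed loop is enlarged by new variables and equations, and belongs to the class $\mathcal H$ for $n_1,\dots,n_p$ together with further positive degrees. Its unactuated part is $[\,G\ \ 0\,]$. The leading $p\times p$ blocks of its matrices $\mathbf t_m$ and $W$ then solve (4.1)–(4.2).

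For the rest of this subsection assume that

$$\operatorname{rank}\begin{bmatrix}G_0\\G_1\end{bmatrix}=2q.\tag{4.3}$$

This requires $\kappa:=p-2q\ge0$. Put

$$M:=\begin{bmatrix}G^+\\G^-\end{bmatrix},$$

and let $V$ be the space of those $f\in\Pi$ that lie in the row space of $M$ over $\mathbb C(\lambda)$. It is invariant under $\tau$. In the next lemma, primes refer to the objects of Section 2 formed with the degrees $m_1,\dots,m_\kappa$.

**Lemma 4.3.** *There are integers $m_1,\dots,m_\kappa\ge1$ and a $p\times\kappa$ matrix polynomial $L$ with $ML=0$ and the following properties.*

1. *The function $\Lambda L(\Lambda')^{-1}$ is even and proper. The left kernel of its limit $L_\infty$ at infinity is spanned by the rows of $G_0$ and $G_1$.*
2. *The map $f\mapsto fL$ commutes with $\tau$ and maps $\Pi$ onto $\Pi'$ with kernel $V$. Also $(fL)_1=f_1L_\infty$ for $f\in\Pi$.*

*Proof.* The function $\operatorname{diag}(I_q,\lambda I_q)M\Lambda^{-1}$ is even and tends to the matrix in (4.3). Hence $M$ has rank $2q$, and its polynomial right kernel $\mathcal K$ is a free direct summand of rank $\kappa$. Choose a basis $L$ of $\mathcal K$ such that $\Lambda L$ is column reduced. Let $m_l\ge1$ be the column degrees of $\Lambda L$.

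The module $\Lambda\mathcal K$ is invariant under $\lambda\mapsto-\lambda$. We may therefore delete from the $l$-th column of $\Lambda L$ all powers whose parity differs from that of $m_l$. The column degrees and the highest coefficients are unchanged. So the transition matrix has a nonzero constant determinant, and we still have a basis.

Now $L_\infty$ has rank $\kappa$ and is annihilated by $G_0$ and $G_1$. This proves everything except surjectivity.

Let $h\in\Pi'$. Since $L$ has a polynomial left inverse, $h=fL$ for some polynomial row $f$. Suppose that $f\Lambda^{-1}$ has leading term $w\lambda^\delta$ with $\delta\ge0$. Then $wL_\infty=0$, so $w=xG_0+yG_1$. Subtracting $\lambda^\delta(xG^++\lambda yG^-)$ from $f$ lowers $\delta$ and preserves $fL$. After finitely many steps, $f\in\Pi$. ∎

Let $\Pi^\circ$ consist of the $f\in\Pi$ such that $f_1=xG_0$ for some row $x$. Define

$$T:\Pi^\circ\to\Pi,\qquad Tf:=\lambda f-xG^+.$$

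Then $T(f^\tau)=-(Tf)^\tau$.

Every $f\in V$ satisfies $f_1L_\infty=0$. Hence $V$ is the direct sum of $V^\circ:=V\cap\Pi^\circ$ and the span of the rows of $G^-$. Let the rows of $\Phi$ be a basis of $V^\circ$. Since $TV^\circ\subseteq V$, there are unique constant matrices $Z,X,Y$ with

$$\lambda\Phi=Z\Phi+XG^++YG^-,\qquad\Phi_1=XG_0.\tag{4.4}$$

We associate with them the Lyapunov equation

$$ZQ+QZ^*+XY^*+YX^*=0.\tag{4.5}$$

**Lemma 4.4.** *Let $W$ be Hermitian, with $G_0WG_0^*=I_q$ and $S:=G_0WG_1^*$ Hermitian. Let $Q$ be a Hermitian solution of (4.5). Let $[\cdot,\cdot]$ be the form on $V$ whose Gram matrix in the basis $(G^-,\Phi)$ is*

$$\begin{bmatrix}S&X^*\\X&Q\end{bmatrix}.\tag{4.6}$$

*Then there is a Hankel form that satisfies (4.2) and equals $\frac12([f,g]+[f^\tau,g^\tau])$ on $V$. It can be chosen to depend continuously on $(W,Q)$.*

*Proof.* We first extend $[\cdot,\cdot]$ to a sesquilinear form on $\Pi$ such that

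$$[G^-,g]=G_0Wg_1^*=[g,G^-]^*\qquad(g\in\Pi),\tag{4.7}$$

$$[Tf,g]+[f,Tg]=0\qquad(f,g\in\Pi^\circ).\tag{4.8}$$

For arguments in $V$, these identities hold by (4.4)–(4.6).

Choose $\xi^{l,a}\in\Pi$ with $\xi^{l,a}L=\lambda^ae_l$, for $1\le l\le\kappa$ and $0\le a<m_l$. These rows complete $(G^-,\Phi)$ to a basis of $\Pi$.

Let $a<m_l-1$. Then $(\xi^{l,a})_1L_\infty=0$. After subtracting a combination of the rows of $G^-$, we may assume that $\xi^{l,a}\in\Pi^\circ$. It follows that

$$T\xi^{l,a}-\xi^{l,a+1}\in V.$$

Since $\Pi^\circ$ has codimension $q+\kappa$, these $\xi^{l,a}$ and the rows of $\Phi$ form a basis of $\Pi^\circ$. We define the missing values in three steps.

1. The pairings with $G^-$ are given by (4.7).
2. Put $[\xi^{l,0},\Phi]:=0$. Equation (4.8) for $\xi^{l,a}$ and $\Phi$ determines $[\xi^{l,a+1},\Phi]$ recursively. Put $[\Phi,\xi^{l,a}]:=[\xi^{l,a},\Phi]^*$.
3. The remaining equations (4.8) prescribe the sums $[\xi^{l,a+1},\xi^{l',b}]+[\xi^{l,a},\xi^{l',b+1}]$ in terms of known values. For fixed $l,l'$, set the first entry of each antidiagonal to zero and solve for the others in turn.

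Now take the Hermitian part of this form and average it over $\tau$. Both operations preserve (4.7)–(4.8). If $f_1=0$, then $Tf=\lambda f$. So, by Lemma 3.1, the result extends to a Hankel form $\langle\cdot,\cdot\rangle$.

By (3.5), it remains to show that $\langle G^+,g\rangle=0$ for $g\in\Pi$. If $g^\tau=-g$, this follows from (3.1). If $g^\tau=g$, then $g_1=0$. For any row $x$, choose $f\in\Pi$ with $f_1=xG_0$. Then (4.8) and (3.2) give

$$0=\langle\lambda f-xG^+,g\rangle+\langle f,\lambda g\rangle=-x\langle G^+,g\rangle.$$

Every step is affine in $(W,Q)$, which gives continuity. ∎

**Theorem 4.5.** *Assume (4.3).*

1. *An admissible feedback exists if and only if (4.5) has a solution $Q\succ0$.*
2. *An admissible state feedback exists if and only if (4.5) has a solution $Q$ for which (4.6), with $S=C\mathbf s_0^*C^*$, is Hermitian positive definite. Here $\mathbf s_0=F_1F_0^{-1}$ belongs to the open loop.*

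*Proof.* *The "only if" implications.* Take a solution of (4.1)–(4.2) and put $Q:=\langle\Phi,\Phi\rangle$. By (3.5), the Gram matrix of $(G^-,\Phi)$ is (4.6) with $S=G_0WG_1^*$. Also $\langle\lambda\Phi,\Phi\rangle=ZQ+YX^*$. This matrix is skew-Hermitian by (3.2), which is (4.5). For $W=(F_0^*F_0)^{-1}$ we have $S=C\mathbf s_0^*C^*$.

*The "if" implications.* In case 2, take $W=(F_0^*F_0)^{-1}$. In case 1, choose $S$ so large that (4.6) is positive definite, and choose $\Gamma\succ S^2$. Append rows to the matrix in (4.3) to obtain a nonsingular matrix $E$, and put

$$W:=E^{-1}\left(\begin{bmatrix}I_q&S\\S&\Gamma\end{bmatrix}\oplus I_\kappa\right)(E^{-1})^*\succ0.\tag{4.9}$$

In both cases, Lemma 4.4 gives a Hankel form $\langle\cdot,\cdot\rangle_0$ that satisfies (4.2) and is positive definite on $V$.

Choose real monic Hurwitz stable polynomials $\chi_l$ of degrees $m_l$. Then $\operatorname{diag}(\chi_1,\dots,\chi_\kappa)\in\mathcal H'$. Let $\langle\cdot,\cdot\rangle'$ be its positive Hankel form, and put

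$$\langle f,g\rangle_c:=\langle f,g\rangle_0+c\,\langle fL,gL\rangle',\qquad W_c:=W+cL_\infty L_\infty^*.\tag{4.10}$$

By Lemma 4.3, $\langle\cdot,\cdot\rangle_c$ is a Hankel form. The pair (4.10) satisfies (4.2), because $GL=0$ and $G_0L_\infty=0$.

The added form is positive semidefinite on $\Pi$ with kernel $V$. By a Schur complement, $\langle\cdot,\cdot\rangle_c$ is positive for large $c$. Theorem 4.1 completes the proof. ∎

### 4.2. The threshold at half actuation

Suppose first that $r\ge p/2$, that is, $2q\le p$. Parity gives $\operatorname{rank}G^-(0)\le p_o$ and $\operatorname{rank}G^+(0)\le p_e$, which may force $M$ to lose rank at the origin. Put

$$d:=\max\{0,\ q-\min(p_e,p_o)\}.$$

If $d>0$, then after a unitary change of $C$ exactly one of the following holds.

- **Case A:** $p_o<q$, and the first $d$ rows of $G^-$ are divisible by $\lambda$.
- **Case B:** $p_e<q$, and the first $d$ rows of $G^+$ are divisible by $\lambda$.

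Let $\widetilde M$ be obtained from $M$ by dividing these $d$ rows by $\lambda$. We call the system *nondegenerate* if (4.3) holds and $\operatorname{rank}\widetilde M(\lambda)=2q$ for all $\lambda\in\mathbb C$.

**Theorem 4.6.** *Let $r>p/2$. Then a generic system, complex or real, is nondegenerate. For every nondegenerate system the following hold.*

1. *An admissible feedback exists. An admissible state feedback exists if and only if $C\mathbf s_0C^*\succ0$.*
2. *Let $\chi$ be monic of degree $N$ with simple zeros. Some admissible feedback has closed-loop characteristic polynomial $\chi$ if and only if $\chi$ is real, is Hurwitz stable, and has at least $p_o$ real zeros.*

*For real systems the feedbacks can be chosen real.*

*Proof.* **Step 1: genericity.** Condition (4.3) is generic. For fixed $\lambda\ne0$, the linear map $G\mapsto M(\lambda)$ is onto $\mathbb C^{2q\times p}$. The rank deficient matrices have codimension $p-2q+1\ge2$. Hence the $G$ for which $M$ loses rank at some $\lambda\ne0$ lie in a proper algebraic subset.

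For $\lambda=0$, let $G^e$ and $G^o$ consist of the columns of $G$ with even and odd $n_k$. If $d=0$, it suffices that $G^e(0)$ and $G^o(0)$ both have rank $q$. In Case A, it suffices that

$$\operatorname{rank}G^o(0)=p_o,\qquad\operatorname{rank}\begin{bmatrix}G^e(0)&0\\ \frac{dG^e}{d\lambda}(0)&G^o(0)\end{bmatrix}=2q.$$

This is generic, since the three blocks are arbitrary and $p_e\ge2q-p_o$. Case B follows by interchanging $G^e$ and $G^o$. A nonzero complex polynomial cannot vanish at all real points, so genericity also holds over $\mathbb R$.

**Step 2: the space $V$.** Let the system be nondegenerate. Then $\widetilde M$ has a polynomial right inverse, so each $f\in V$ equals $a\widetilde M$ for a polynomial row $a$.

The $i$-th row of $\widetilde M\Lambda^{-1}$ has leading term $\lambda^{-\rho_i}$ times the $i$-th row of the matrix in (4.3). Here $\rho_i\in\{0,1,2\}$ and $\sum\rho_i=q+d$. These leading rows are independent, so $a\widetilde M\in\Pi$ exactly when the $i$-th entry of $a$ has degree less than $\rho_i$ for each $i$. This is the predictable degree property [4].

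Thus $\dim V=q+d$, and the $d$ divided rows can be taken as $\Phi$. In (4.4) we get $Z=0$ and

$$X=0,\ \ Y=[\,I_d\ \ 0\,]\quad\text{in Case A},\qquad X=[\,I_d\ \ 0\,],\ \ Y=0\quad\text{in Case B}.$$

Every $Q$ therefore solves (4.5). Taking $Q$ large in Theorem 4.5 proves assertion 1.

**Step 3: factorization of $\chi$.** The necessity in assertion 2 follows from Proposition 3.3. Let $\chi$ satisfy the stated conditions.

We have $\Phi^\tau=\Phi$ in Case A and $\Phi^\tau=-\Phi$ in Case B. Let $p_o'$ be the number of odd $m_l$. Comparing the traces of $\tau$ on $\Pi$, $\Pi'$ and $V$ gives

$$p_o=p_o'+q-d\quad\text{(Case A, or $d=0$)},\qquad p_o=p_o'+q+d\quad\text{(Case B)}.$$

Hence there is a factorization into real monic polynomials

$$\chi=\psi_1\cdots\psi_q\,\chi_1\cdots\chi_\kappa\tag{4.11}$$

with $\deg\chi_l=m_l$, $\deg\psi_i=2$ for $i\le d$, and $\deg\psi_i=1$ for $i>d$. In Case B we can also require each quadratic $\psi_i$ to have two distinct real zeros. Indeed, these requirements use exactly $p_o$ real zeros, and the other zeros can be grouped into real quadratic factors.

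**Step 4: the factors $\psi_i$.** Take $S=\operatorname{diag}(\sigma_i)$, $\Gamma=\operatorname{diag}(\gamma_i)$ and $Q=\operatorname{diag}(\theta_i)$, and define $W$ by (4.9). The form (4.6) is $\tau$-invariant, so Lemma 4.4 reproduces it on $V$.

By (3.1), (3.2) and (4.4), the matrix of $\Delta_z$ on $V$ splits into $q$ blocks. The $i$-th block belongs to the $i$-th row of $G^-$ and, if $i\le d$, the $i$-th row of $\Phi$. We drop the index $i$.

- For $i>d$, the block is $z\sigma+\gamma$. If $\psi=z+a$, take $\sigma=a/2$ and $\gamma=a^2/2$.

- For $i\le d$ in Case A, the block is
$$\begin{bmatrix}z\sigma+\gamma&\sigma\\-\sigma&z\theta\end{bmatrix}.$$
If $\psi=z^2+az+b$, take $\sigma=a/2$, $\gamma=a^2/2$ and $\theta=a/(2b)$.

- For $i\le d$ in Case B, write $\psi=(z+a)(z+b)$. Take $\sigma=\frac12(a+b)$, $\gamma=\frac12(a^2+b^2)$ and $\theta=\frac12(a^{-1}+b^{-1})$. The block is
$$z\begin{bmatrix}\sigma&1\\1&\theta\end{bmatrix}+\begin{bmatrix}\gamma&\sigma\\\sigma&1\end{bmatrix}=\sum_{t\in\{a,b\}}\frac{z+t}{2t}\begin{bmatrix}t^2&t\\t&1\end{bmatrix}.$$

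In each case the coefficient of $z$ is positive definite, $\gamma>\sigma^2$, and the determinant is a positive multiple of $\psi$. In particular, (4.6) and $W$ are positive definite.

**Step 5: approximate assignment.** Use the factors $\chi_l$ of (4.11) in (4.10). In the basis $(G^-,\Phi,\xi^{l,a})$, the matrix of $\Delta_z$ for the pair (4.10) is

$$\begin{bmatrix}\Delta_z|_V&*\\ *&*+c\,\Delta_z'\end{bmatrix}.$$

The starred blocks do not depend on $c$, and $\Delta_z'$ belongs to $\operatorname{diag}(\chi_1,\dots,\chi_\kappa)$.

For large $c$, Theorem 4.1 turns (4.10) into a closed loop in $\mathcal H$. Denote its characteristic polynomial by $\mathcal C_c(\chi)$. By (3.8), coefficientwise,

$$\mathcal C_c(\chi)=\psi_1\cdots\psi_q\,\chi_1\cdots\chi_\kappa+O(1/c)=\chi+O(1/c).$$

**Step 6: exact assignment.** Let $\mathcal D$ be a small closed ball about $\chi$ in the space of real monic polynomials of degree $N$. Since the zeros of $\chi$ are simple, (4.11) and all later choices extend continuously to $\mathcal D$.

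By compactness, $\mathcal C_c$ is defined and continuous on $\mathcal D$ for all large $c$, and it tends uniformly to the identity. Its values are real by Proposition 3.3. For large $c$, the map

$$\widetilde\chi\mapsto\chi+\widetilde\chi-\mathcal C_c(\widetilde\chi)$$

therefore sends $\mathcal D$ into itself. By Brouwer's theorem it has a fixed point, and there $\mathcal C_c(\widetilde\chi)=\chi$.

For real systems, all choices here and in Subsection 4.1 can be made over $\mathbb R$. ∎

**Remark 4.7.** By Proposition 3.3, the three conditions on $\chi$ are necessary even when $B=I_p$.

Some restriction on multiple zeros is unavoidable. Let all $n_k=1$ and $\chi=(\lambda+1)^p$. A closed loop in $\mathcal H$ with this characteristic polynomial must be $(\lambda+1)\widehat F_0$. Then $G_1=G_0$, contrary to (4.3).

We turn to the critical case, in which $M$ is square.

**Theorem 4.8.** *Let $r=p/2$. Suppose that $\det M$ has degree $N-q$ and vanishes at $0$ to order exactly $d$. Suppose also that its other zeros $\mu_1,\dots,\mu_\nu$ are simple, with $\mu_i+\bar\mu_j\ne0$ for all $i,j$. Choose nonzero rows $(x_i,y_i)$ with*

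$$x_iG^+(\mu_i)+y_iG^-(\mu_i)=0.$$

*Then an admissible feedback exists if and only if*

$$\left(-\frac{x_iy_j^*+y_ix_j^*}{\mu_i+\bar\mu_j}\right)_{i,j=1}^{\nu}\succ0.\tag{4.12}$$

*The hypotheses hold for generic complex systems. If $N>p$, then (4.12) holds on a nonempty open set of complex systems and fails on another.*

*Proof.* The degree assumption is (4.3). Since $\kappa=0$, we have $V=\Pi$ and $\dim V^\circ=N-q=\nu+d$. Consider the rows

$$\frac{x_iG^++y_iG^-}{\lambda-\mu_i},\qquad i=1,\dots,\nu,$$

together with the $d$ divided rows of $\widetilde M$. They lie in $V^\circ$. They are independent, as one sees by multiplying by $M^{-1}$ and comparing residues. With these rows as $\Phi$,

$$Z=\operatorname{diag}(\mu_1,\dots,\mu_\nu)\oplus0_d.$$

Equation (4.5) forces the leading $\nu\times\nu$ block of $Q$ to be the matrix in (4.12), and it determines the off-diagonal blocks. It leaves the last $d\times d$ block free, because the last $d$ rows of $X$ or of $Y$ vanish. Theorem 4.5 now gives the criterion.

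The hypotheses amount to the nonvanishing of two coefficients, a discriminant and a resultant. So they are open, and they are generic once they hold for one system. Under them, the zeros and null vectors can be chosen locally continuously. It therefore suffices to construct systems for which the matrix in (4.12) is positive definite and negative definite. Note that $\nu=N-\max(p_e,p_o)$ is positive when $N>p$.

Let first $q=1$ and $n_1\le n_2$. Write $G^+=(a,\tilde a)$ and $G^-=(b,\tilde b)$, and take the coprime polynomials

$$a:=(\lambda+1)^{n_1}+(\lambda-1)^{n_1},\qquad b:=\mathrm i\big((\lambda+1)^{n_1}-(\lambda-1)^{n_1}\big).$$

For any $\zeta_1,\dots,\zeta_{\nu/2}$, the equation

$$a\tilde b-\tilde ab=\lambda^d\prod_j(\lambda^2-\zeta_j^2)$$

has a unique solution with $\deg\tilde a<n_1$. This solution has $\deg\tilde b=n_2-1$. By uniqueness, $\tilde a$ has the parity of $n_2$ and $\tilde b$ has the opposite parity. Hence $G$ is well defined. At a zero $\mu$ of $\det M$ we may take $(x,y)=(b(\mu),-a(\mu))$.

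The function $\beta(\omega):=b(\mathrm i\omega)\overline{a(\mathrm i\omega)}$ is a nonzero real odd polynomial. Choose distinct $\omega_j>0$ with $\beta(\omega_j)\ne0$, and put

$$\zeta_j:=\mathrm i\omega_j+\varepsilon\beta(\omega_j).$$

For small real $\varepsilon\ne0$ the hypotheses hold. The diagonal entry of (4.12) at $\mu=\pm\zeta_j$ is

$$\frac{\operatorname{Re}\big(b(\mu)\overline{a(\mu)}\big)}{\operatorname{Re}\mu}=\frac1\varepsilon+O(1),$$

while the other entries stay bounded. So the matrix is definite, with the sign of $\varepsilon$.

For general $q$, group the columns into pairs, with as many pairs of opposite parity as possible. Exactly $d$ pairs then have equal parity. Take the direct sum of the above examples, with all $\omega_j$ distinct. ∎

Below the threshold, the obstruction does not involve stability.

**Theorem 4.9.** *Let $r<p/2$. For generic complex $F$, there is no matrix polynomial $K$, of any degree, such that $F-BK$ is column reduced with Hermitian Markov parameters. If $B$ is real and $r<\lfloor p/2\rfloor$, the same holds for generic real $F$.*

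*Proof.* For a diagonal sign matrix $D$ and real $\omega$, put

$$H:=\begin{bmatrix}G(\mathrm i\omega)\\G(-\mathrm i\omega)D\end{bmatrix}.$$

Let $(\xi,\eta)$, with $\xi,\eta\in\mathbb C^{1\times q}$, be the first row of

$$\det(H^*H)\,I_{2q}-H\operatorname{adj}(H^*H)\,H^*.$$

Then $(\xi,\eta)H=0$. The quantity $\varphi_D(G,\omega):=\|\xi\|^2-\|\eta\|^2$ is a polynomial in $\omega$ and in the real and imaginary parts of the coefficients of $G$.

Suppose that $\widehat F=F-BK$ is column reduced, with column degrees $\hat n_k$ and Hermitian Markov parameters. Put $D:=\operatorname{diag}((-1)^{\hat n_k})$. By Lemma 2.1,

$$\Theta:=\widehat F(-\mathrm i\omega)\,D\,\widehat F(\mathrm i\omega)^{-1}$$

is unitary for all but finitely many $\omega$. From $(\xi,\eta)H=0$ we get $\xi C=-\eta C\Theta$, so $\|\xi\|=\|\eta\|$. Thus $\varphi_D(G,\cdot)$ vanishes identically.

There are only $2^p$ matrices $D$. It therefore suffices to find, for each $D$, some $G$ with $\varphi_D(G,1)\ne0$. This holds whenever $H$ at $\omega=1$ has rank $p$ and zero first row, since then $\varphi_D=\det(H^*H)^2$.

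In the complex case, $G(\mathrm i)$ and $G(-\mathrm i)$ can be prescribed independently because all $n_k\ge1$. Since $2q-1\ge p$, such an $H$ exists.

In the real case, $G(\mathrm i)$ can be prescribed and $2q-2\ge p$. Choose real $q\times p$ matrices $R_1,R_2$ with zero first rows, whose rows together span $\mathbb R^{1\times p}$. Put $G(\mathrm i):=(R_1+\mathrm iR_2)D^{1/2}$, where $D^{1/2}$ is a diagonal square root. Then $G(-\mathrm i)D=(R_1-\mathrm iR_2)D^{1/2}$, and $H$ is as required. ∎

**Example 4.10.** The differential-algebraic system in [9, Example 4.15] has column degrees $(3,3,2)$, $F_0=I_3$, and

$$F(\lambda)=\begin{bmatrix}\lambda^3+\lambda^2+\lambda&10&0\\\lambda+1&\lambda^3-\lambda^2+\lambda&\lambda\\0&\lambda&\lambda^2-1\end{bmatrix}.$$

There each equation has its own input. We remove one input, so that $G$ is a row of $F$. No row vanishes at any $\lambda$, so the system remains controllable. The equations (4.2) read

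$$G_0WG_0^*=1,\qquad G_1\mathbf t_0-G_3\mathbf t_1=G_0W,\qquad G_2\mathbf t_1=G_0\mathbf t_0,\qquad G_3\mathbf t_2=G_1\mathbf t_1,$$

where the last equation concerns only the first two columns. The three choices give three different answers.

*First equation unactuated.* The equations are solved by $W=I_3$ and

$$\mathbf t_0=\begin{bmatrix}101&10&0\\10&c&0\\0&0&1\end{bmatrix},\quad\mathbf t_1=\begin{bmatrix}101&10&0\\10&1&0\\0&0&1\end{bmatrix},\quad\mathbf t_2=\begin{bmatrix}c&10.1&0\\10.1&1&0\\0&0&0\end{bmatrix}.$$

Condition (4.1) holds for large $c$, so an admissible state feedback exists.

*Second equation unactuated.* Here (4.3) holds and $C\mathbf s_0C^*=-1$. By Theorem 4.5, there is no admissible state feedback. However, (4.1)–(4.2) hold with $\mathbf t_2=\operatorname{diag}(1,2,0)$ and

$$\mathbf t_0=\begin{bmatrix}4&1&4\\1&1&2\\4&2&7\end{bmatrix},\quad\mathbf t_1=\begin{bmatrix}1&0&1\\0&1&1\\1&1&3\end{bmatrix},\quad W=\begin{bmatrix}5&2&8\\2&1&4\\8&4&17\end{bmatrix}.$$

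The construction in Theorem 4.1 gives the closed loop

$$\widehat F(\lambda)=\begin{bmatrix}\lambda^3+\lambda^2+3\lambda+1&-2\lambda^3-2\lambda^2-1&-1\\\lambda+1&\lambda^3-\lambda^2+\lambda&\lambda\\1-\lambda&-4\lambda^3-3\lambda^2-3\lambda-1&\lambda^2+\lambda+1\end{bmatrix}.$$

As a direct check, $(\widehat F^+)^T\widehat F^-$ is symmetric, and

$$\det\widehat F=\lambda^8+5\lambda^7+13\lambda^6+28\lambda^5+32\lambda^4+29\lambda^3+18\lambda^2+8\lambda+2$$

passes Routh's test.

*Third equation unactuated.* Now $G_1=G_3=0$, so the equations force $G_0W=0$. No admissible feedback exists. This also shows that, for $r>p/2$, controllability cannot replace nondegeneracy in Theorem 4.6.
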